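# Asymptotically Sharp $\ell_1$ Resolvability Bounds for Gaussian Regression with Known or Unknown Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**—For fixed-design Gaussian regression with an arbitrary dictionary of $p$ terms, Barron and Luo bounded the risk of $\ell_1$ penalized least squares by $\sigma^2(2b^2+4t)$ plus a remainder. Here $b$ measures approximation error and $t$ is a scaled $\ell_1$ norm. Let $\Psi$ solve $\Psi=t\sqrt{1+\Psi}+b\sqrt\Psi$. We construct estimators, adaptive to $b$ and $t$, with risk at most $\sigma^2\Psi/(1+\Psi)$ when $\sigma$ is known and $\sigma^2\Psi$ when it is not, up to a factor arbitrarily close to one and a remainder of order $\sigma^2(\log n)/n$. In a sparse asymptotic regime with $\log p=o(n)$, the first quantity is the minimax risk for the worst dictionary. In that regime no estimator with negligible risk on pure noise improves the second, provided that $\Psi\to0$, or that $\Psi$ is bounded and $p$ grows faster than every power of $n$. For such $p$, $\ell_1$ penalized least squares misses the first bound, however it is tuned, by a factor that reaches the golden ratio.

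## I. INTRODUCTION

A resolvability bound controls statistical risk by the best available tradeoff between approximation error and complexity [1]. Barron and Luo [2] obtained such bounds for regression, with complexity measured by the $\ell_1$ norm of the coefficients. This paper asks for the smallest function of those two quantities that bounds the risk for every dictionary.

We observe $y_i=f^*(x_i)+\sigma z_i$ at fixed points $x_1,\dots,x_n$, with independent standard normal $z_i$. Functions are identified with vectors in $\mathbb R^n$. The Euclidean norm is $|\cdot|$, and $\|f\|_n^2=|f|^2/n$. The dictionary is any list $h_1,\dots,h_p$ with $\|h_j\|_n=1$. The variation of $f$ is $V_f=\min\{\|\theta\|_1:f=\sum_j\theta_jh_j\}$, which is infinite off the span. Put $b_f=\|f-f^*\|_n/\sigma$.

Theorem 3.1 of [2] bounds the risk of $\ell_1$ penalized least squares, the Lasso, by
$$\sigma^2\Big[\inf_f\{2b_f^2+4t_f^\circ\}+\frac{8\log 2p}{n}\Big],\qquad t^\circ_f=\frac{V_f}{\sigma}\sqrt{\frac{2\log 2p}{n}}.\tag{1}$$
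Theorem 3.2 of [2] treats unknown $\sigma$, in Bhattacharyya loss and with a larger penalty.

Later work brought the coefficient of $b_f^2$ down to one [10], [17], [18], and developed versions of the Lasso that do not need $\sigma$ [4], [18]. The closest result is that of Rigollet and Tsybakov [17]. For known $\sigma$, their exponential screening estimator has complexity term at most
$$11\,\frac{V_f}{\sigma\sqrt n}\sqrt{\log\Big(1+\frac{3ep\sigma}{V_f\sqrt n}\Big)},$$
and their lower bounds match up to constant factors. Bellec [3] obtained the same order for the constrained Lasso. Exact constants are known for Euclidean balls [15], for $\ell_1$ balls under orthogonal design [6], and for the coefficient error of the Lasso under Gaussian designs [7]. We know of no published determination of the exact tradeoff over arbitrary dictionaries.

For $b,t\ge0$, let $\Psi(b,t)$ be the positive root of
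$$\Psi=t\sqrt{1+\Psi}+b\sqrt\Psi,$$
with $\Psi(0,0)=0$, and let $\psi=\Psi/(1+\Psi)$. Both functions are continuous and nondecreasing, and $\Psi\ge t$. Because $t\sqrt{1+1/P}+b$ is nonincreasing in $P$,
$$t\sqrt{1+P}+b\sqrt P\le\sqrt{P\,\Psi(b,t)}\qquad\text{for }P\ge\Psi(b,t).\tag{2}$$
In particular $\Psi(b,ct)\le c^2\Psi(b,t)$ for $c\ge1$.

Throughout, $C$ denotes an absolute constant and $C_\epsilon$ a constant depending only on $\epsilon$. Their values may change between occurrences.

*Theorem 1.1:* Let $1/\epsilon$ be an integer not less than 10. Put $m_f=\min\{n,\sqrt nV_f/\sigma\}$ and
$$t_f=\frac{V_f}{\sigma}\sqrt{\frac2n\log\Big(e+\frac{p}{\epsilon^4m_f}\Big)},$$
with $t_f=0$ for $f=0$. For every $n$, $p$ and dictionary, there are an estimator $\hat f$ that uses $\sigma$ and an estimator $\tilde f$ that does not, such that for all $f^*$ and $\sigma>0$,
$$E\|\hat f-f^*\|_n^2\le\sigma^2\Big[(1+C\epsilon)\inf_f\psi(b_f,t_f)+C_\epsilon\frac{\log 2n}{n}\Big],$$
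$$E\|\tilde f-f^*\|_n^2\le\sigma^2\Big[(1+C\epsilon)\inf_f\Psi(b_f,t_f)+C_\epsilon\frac{\log 2n}{n}\Big].$$
The infima are over the span of the dictionary.

The defining equation can be rewritten as $\psi=\sqrt{1-\psi}\,(t+b\sqrt\psi)$. Thus $\psi\le b^2+2t$, which is half the expression in (1). Also
$$\psi(0,t)=t\big(\sqrt{1+t^2/4}-t/2\big)\le t,\qquad \psi(b,0)=\frac{b^2}{1+b^2}.$$
The first formula is at most a quarter of the expression in (1) and agrees with [6] as $t\to0$. The second is Pinsker's value [15].

To state the converse, let $\mathcal F(b,V)$ consist of those $f^*$ for which some $f$ has $b_f\le b$ and $V_f\le V$. Put
$$m=\min\{n,\sqrt nV/\sigma\},\qquad \alpha=\sqrt{2\log(p/m)},\qquad t=\frac{\alpha V}{\sigma\sqrt n}.$$
We let $p$, $V$ and $b$ depend on $n$, in the sparse regime
$$\alpha\to\infty,\qquad \alpha^2/n\to0,\qquad m/(\alpha+\log n)\to\infty.\tag{A}$$
For fixed $V/\sigma$, this says only that $p/\sqrt n\to\infty$ and $\log p=o(n)$.

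*Theorem 1.2:* Assume (A).

(i) For known $\sigma$, the supremum over dictionaries of the minimax risk on $\mathcal F(b,V)$ is $(1+o(1))\,\sigma^2\psi(b,t)$.

(ii) Suppose also that $\log n=o(\log p)$ and that $\Psi=\Psi(b,t)$ is bounded. Then there are dictionaries for which every estimator satisfies
$$\sqrt{r_0}+\sqrt{r_1}\ge(1-o(1))\,\sigma\sqrt\Psi.$$
Here $r_1$ is its largest risk on $\mathcal F(b,V)$ at variance $\sigma^2$, and $r_0$ is its largest risk at $f^*=0$ over variances in $[\sigma^2,(1+\Psi)\sigma^2]$.

Under the conditions of (ii), $\log(np)/n=o(\Psi)$. So an estimator that does not use $\sigma$, and whose risk on pure noise is $O(\sigma^2\log(np)/n)$, cannot improve on $\sigma^2\Psi$. For such estimators, not knowing the variance costs exactly the factor $1+\Psi$. When $\Psi\to0$, part (i) alone shows that both bounds of Theorem 1.1 are sharp under (A).

The next result explains why we must change the estimator.

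*Theorem 1.3:* Assume (A), $\log n=o(\log p)$ and $t\to t_0\in(0,\infty)$. Let $\hat f_\lambda$ be the Lasso with penalty multiplier $\lambda$. Then
$$\sup_{\text{dictionaries}}\ \sup_{f^*\in\mathcal F(0,V)}\ \sigma^{-2}E\inf_{\lambda\ge0}\|\hat f_\lambda-f^*\|_n^2\ \longrightarrow\ \min\{t_0,1\}.$$

This covers every data-based choice of $\lambda$, including the one in Theorem 3.2 of [2]. At $t_0=1$ the limit is $(1+\sqrt5)/2$ times the minimax value.

We do not determine the sharp constant when $p/m$ stays bounded. For unknown variance, we also leave open the case in which $p$ is polynomial in $n$ and $\Psi$ does not tend to zero. Our loss is squared error throughout.

Section II turns a condition on a general penalty into a risk bound, and Section III verifies it for the $\ell_1$ penalty. Sections IV, V and VI prove the three theorems in order. From now on $\mu$ denotes the vector $f^*$, $Z$ is a standard normal vector, and $R(f)=\sqrt nV_f$. Thus $R(f)$ is the least $\ell_1$ norm of a representation of $f$ by the unit vectors $h_j/\sqrt n$.

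## II. Risk from a valid penalty

Take $\sigma=1$. Call a penalty *valid* if there is a function $\Phi$ with Lipschitz gradient such that
$$E\Phi(Z)\le0\quad\text{and}\quad \mathrm{pen}(f)\ge\langle g,f\rangle-\Phi(g)\ \text{ for all }f,g.\tag{$*$}$$

We reveal the observation gradually and estimate $\mu$ along the way. Splitting a Gaussian observation by added noise and estimating by mirror descent are devices from aggregation theory [8], [13]. Potentials that average over future noise come from online prediction [9], [16]. Other relations between Gaussian width and risk across noise levels appear in [14]. The function $\psi$ arises from the particular weights below and from a final combination with the unused data.

Adding an independent Brownian bridge to $sy$ gives a path $Y_s=s\mu+W_s$, $0\le s\le1$, where $W$ is standard Brownian motion. Fix $P>0$ and $0<\gamma\le1$, and set
$$\tau=\sqrt{1+P},\qquad\rho=\frac P{1+P},\qquad A=\rho\tau,\qquad a(s)=\frac P{1+sP}.$$
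Then
$$a'=-a^2,\qquad a(1)=\rho,\qquad\int_0^1a^2=P\rho=A^2,\qquad\rho(1-s)a=a-\rho.\tag{3}$$
Define the potential
$$F(s,g)=A\,E\,\Phi\Big(\frac{g+\sqrt{a(s)-\rho}\,Z}{A}\Big).$$
It satisfies $\partial_sF+\frac12a^2\nabla^2F=0$ for $s<1$, where $\nabla^2$ is the Laplacian in $g$. By $(*)$, $F(0,0)\le0$ and $F(1,g)\ge\langle g,f\rangle-A\,\mathrm{pen}(f)$.

Starting from $G_0=0$, let
$$dG_s=a(s)(dY_s-\eta_s\,ds),\qquad \eta_s=\nabla F(s,G_s)+\gamma G_s.$$
The drift is uniformly Lipschitz. Hence there is a unique solution, it has all moments, and the stochastic integrals below have mean zero.

Write $e_s=\mu-\eta_s$, so that $dG=ae\,ds+a\,dW$. Fix $f$. Itô's formula on $[0,1)$ and continuity at $1$ give
$$\int_0^1a\,E\langle f-\nabla F(s,G_s),e_s\rangle\,ds=E\big[\langle G_1,f\rangle-F(1,G_1)\big]+F(0,0)\le A\,\mathrm{pen}(f).\tag{4}$$

We have $e_s=(f-\nabla F)+d_s$ with $d_s=\mu-f-\gamma G_s$. Put
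$$r(s)=E|e_s|^2,\qquad v(s)=E|d_s|^2,\qquad\chi(s)=E\langle d_s,e_s\rangle.$$
Itô's formula gives $v'=-2\gamma a\chi+\gamma^2a^2n$. Expanding $E|d_s-\gamma e_s|^2\ge0$ gives $v\ge2\gamma\chi-\gamma^2r$. Integrate the derivative of $\rho(1-s)v(s)$ and use (3) to obtain
$$0\le\rho|\mu-f|^2+\int_0^1\big\{-2\gamma a\chi+\gamma^2\rho r+\gamma^2na(a-\rho)\big\}\,ds.$$
This bounds $\int a\chi$. Adding that bound to (4) and subtracting $n\int a^2=nP\rho$ yields
$$\int_0^1\Big(a-\frac{\gamma\rho}2\Big)(r-na)\,ds\le\rho\,\Delta(f),\tag{5}$$
where
$$\Delta(f)=\tau\,\mathrm{pen}(f)+\frac{|f-\mu|^2}{2\gamma}+\frac{\gamma nP}2-nP.$$

Now combine $\eta_s$ with the part of the path it has not used:
$$\xi_s=\rho\big(\eta_s/a(s)+Y_1-Y_s\big).$$
By (3), $\xi_s-\mu=\rho(-e_s/a+W_1-W_s)$. The two terms are independent, so
$$E|\xi_s-\mu|^2=n\rho+\rho^2(r-na)/a^2.$$
Let $\hat\mu$ be the average of $\xi_s$ with weights proportional to $a^2(a-\gamma\rho/2)$. These weights are positive and have integral $P\rho(P+\rho-\gamma\rho)/2$. Jensen's inequality and (5) prove the following.

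*Theorem 2.1:* For a valid penalty and every $\mu$ and $f$,
$$E|\hat\mu-\mu|^2\le\frac{nP}{1+P}+\frac{2\Delta(f)}{(1+P)(2+P-\gamma)}.$$

For an application, let $K$ be compact and convex, with Gaussian width $\omega=E\sup_{f\in K}\langle Z,f\rangle$. The penalty equal to $\omega+\delta|f|^2/2$ on $K$, and infinite elsewhere, is valid with $\Phi$ its convex conjugate. For $b>0$, take $P=\Psi(b,\sup_K\mathrm{pen}/n)$ and $\gamma=b/\sqrt P$. Then $\Delta(f)\le0$ whenever $f\in K$ and $\|f-\mu\|_n\le b$. Letting $\delta\to0$, and using continuity at $b=0$, gives a bound with no remainder.

*Corollary 2.2:* For $\sigma=1$, the minimax risk in $\|\cdot\|_n^2$ over means within distance $b$ of $K$ is at most $\psi(b,\omega/n)$. In particular, for every $n$, $p$, dictionary and known $\sigma$, the minimax risk on $\mathcal F(b,V)$ is at most
$$\sigma^2\,\psi\Big(b,\frac V\sigma\sqrt{\frac{2\log2p}n}\Big).$$

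## III. Validity of the $\ell_1$ penalty for regression

We use the randomized lattice rounding of Chatterjee and Barron [5], with product weights on the lattice. For $k,\delta>0$ and $c\in\mathbb R^n$, put
$$\lambda=\sqrt{2\log(1+p/k)},\qquad\Gamma=\sup_f\Big\{\langle Z,f-c\rangle-\frac\delta2|f-c|^2-\lambda R(f)\Big\}.$$
We claim that
$$Ee^{\delta\Gamma}\le e^{2k},\qquad\text{and hence}\qquad E\Gamma\le2k/\delta.\tag{6}$$

Rescaling $f$ and $c$ reduces the claim to $\delta=1$. Let $X$ have columns $h_j/\sqrt n$, and write $f=X\theta$ with $\|\theta\|_1=R(f)$. Round each $\theta_j$ independently and without bias to a neighboring multiple $\tilde\theta_j$ of $\lambda$. Then $E|\tilde\theta_j|=|\theta_j|$ and $\mathrm{Var}\,\tilde\theta_j\le\lambda|\theta_j|$. The expression in braces is therefore at most the mean, over the rounding, of
$$\langle Z,X\tilde\theta-c\rangle-\tfrac12|X\tilde\theta-c|^2-\tfrac\lambda2\|\tilde\theta\|_1.$$
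So $e^\Gamma$ is at most the sum of the exponentials of these quantities over $\tilde\theta\in\lambda\mathbb Z^p$. Taking expectations gives
$$Ee^\Gamma\le\Big(\sum_{j\in\mathbb Z}e^{-\lambda^2|j|/2}\Big)^p=(1+2k/p)^p,$$
which proves (6).

Let $\mathcal L_\lambda(y)$ be the minimizer of $|y-f|^2/2+\lambda R(f)$ over the span. This is a proximal map, so it is 1-Lipschitz. If $y=\mu+\varsigma Z$ and $g=\mathcal L_{\varsigma\lambda}(y)$, strong convexity of the criterion gives, for every $f$,
$$|g-\mu|^2+|g-f|^2\le|f-\mu|^2+2\varsigma\lambda R(f)+2\varsigma\{\langle Z,g-f\rangle-\lambda R(g)\}.$$
Apply (6) with $c=f$ and $\delta=\vartheta/\varsigma$, where $0<\vartheta\le1$. This yields
$$E|g-\mu|^2+(1-\vartheta)E|g-f|^2\le|f-\mu|^2+2\varsigma\lambda R(f)+4k\varsigma^2/\vartheta.\tag{7}$$

Inequality (6) also shows that, for every center $c$, the penalty
$$\mathrm{pen}_c(f)=\lambda R(f)+\frac\delta2|f-c|^2+\frac{2k}\delta$$
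is valid. Its convex conjugate $\Phi$ has gradient $\nabla\Phi(g)=\mathcal L_{\lambda/\delta}(c+g/\delta)$.

We obtain the center from a short initial piece of the path. Take $\epsilon$ as in Theorem 1.1 and noise level 1. Given $P$ and $\gamma$, set
$$k=\epsilon^3n\rho,\qquad\delta=\epsilon^2/\tau,\qquad s_0=\epsilon/\tau^2,\qquad q=\sqrt{1-s_0},$$
and let $c=\mathcal L_{\lambda/\sqrt{s_0}}(Y_{s_0}/s_0)$. The path $(Y_{s_0+q^2s}-Y_{s_0})/q$ is independent of $c$ and is a Brownian motion with drift $q\mu$. Apply Section II to it with the penalty $\mathrm{pen}_{qc}$. Divide the output by $q$ and average over the Brownian bridge. Call the result $T(y)$. For noise level $\varsigma$, define $T_{\varsigma,P,\gamma}(y)=\varsigma T(y/\varsigma)$.

To bound the risk of $T$, put $b=\|f-\mu\|_n$ and $t=\lambda R(f)/n$, and suppose that $\Psi(b,t)\le(1-4\epsilon)^2P$. By (2),
$$t\tau+b\sqrt P\le(1-4\epsilon)P.$$
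Let $\gamma$ be the least positive multiple of $\epsilon$ that is at least $b/\sqrt P$. Then $\gamma\le1$ and
$$b^2/(2\gamma)+\gamma P/2\le b\sqrt P+\epsilon P/2.$$
By (7) with $\vartheta=1$ and $\varsigma=\tau/\sqrt\epsilon$,
$$\tfrac12E\|f-c\|_n^2\le b^2+E\|c-\mu\|_n^2\le2b^2+2t\tau/\sqrt\epsilon+4\epsilon^2P.$$
Since $b^2\le P$, $t\tau\le P$ and $\epsilon\le1/10$, it follows that
$$\frac\tau nE\,\mathrm{pen}_{qc}(qf)\le t\tau+\epsilon P\,(2\epsilon+2\sqrt\epsilon+4\epsilon^3+2)\le t\tau+3\epsilon P.$$
Thus $E\Delta(qf)\le0$ for the target $q\mu$. Theorem 2.1, applied conditionally on $c$, gives
$$E\|T(y)-\mu\|_n^2\le\rho/q^2=P/(1+P-\epsilon).$$

The map $T$ is also Lipschitz. Fix the bridge and move $y$ by a distance $D$. Then $c$ moves by at most $D$. The gradient $\nabla F$ is 1-Lipschitz in the center, and it is monotone and $1/(A\delta)$-Lipschitz in $g$. By monotonicity, the distance between the two solutions $G_s$ grows at rate at most $2qDa(s)$. It therefore stays below $2qDA$, because $\int a\le A$. Hence $\eta_s$ moves by at most $qD(1+2/\delta+2A)$. By (3), the change in $\xi_s$ is a convex combination of the changes in $\eta_s$ and $qy$. Finally, $1+2/\delta+2A\le3\tau/\epsilon^2$. We have proved the following.

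*Proposition 3.1:* The map $T_{\varsigma,P,\gamma}$ is Lipschitz with constant $3\tau/\epsilon^2$. Let $\lambda^2=2\log(1+p/(\epsilon^3n\rho))$, and suppose that some $f$ satisfies
$$\Psi\Big(\frac{\|f-\mu\|_n}\varsigma,\frac{\lambda R(f)}{n\varsigma}\Big)\le(1-4\epsilon)^2P.$$
Then for some $\gamma\in\{\epsilon,2\epsilon,\dots,1\}$,
$$E\|T_{\varsigma,P,\gamma}(\mu+\varsigma Z)-\mu\|_n^2\le\frac{\varsigma^2P'}{1+P'},\qquad P'=\frac P{1-\epsilon}.$$

## IV. Adaptation with known and unknown variance

We now prove Theorem 1.1 by selecting among the maps $T_{\varsigma,P,\gamma}$. The parameter $\gamma$ ranges over $\{\epsilon,2\epsilon,\dots,1\}$, and $P$ ranges over the powers of $1+\epsilon$ in $[1/(4n),\epsilon^{-6}]$.

*A good candidate.* Fix $f$ in the span, and put
$$Q=\sigma^2\max\{\Psi(b_f,t_f),1/n\},\qquad S^2=\sigma^2+Q.$$
By (2), and because $\Psi(b_f,t_f)\ge t_f\ge m_f/n$,
$$\sigma t_fS+\sigma b_f\sqrt Q\le Q,\qquad Q/S^2\ge\max\{m_f,1\}/(2n).\tag{8}$$
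Suppose that $0<\varsigma^2\le\sigma^2+64\epsilon^2S^2$. With $c_1=1+64\epsilon^2\le1.64$, we have $\varsigma^2+c_1Q\le c_1^2S^2$. Let $P$ be the least power of $1+\epsilon$ such that $(1-4\epsilon)^2P\ge c_1Q/\varsigma^2$. Then
$$\rho\ge\frac{c_1Q}{\varsigma^2+c_1Q}\ge\frac{\max\{m_f,1\}}{4n}.$$
Hence $P\ge1/(4n)$ and $\epsilon^3n\rho\ge\epsilon^4m_f$, so that $\lambda R(f)/n\le\sigma t_f$. By (8),
$$\sigma t_f\sqrt{\varsigma^2+c_1Q}+\sigma b_f\sqrt{c_1Q}\le c_1Q.$$
Thus Proposition 3.1 applies to this $P$, and
$$\varsigma^2P'\le(1+C\epsilon)Q.\tag{9}$$

*Selection.* Draw a standard normal vector $w$ independent of $y$. For a fixed $\kappa>0$, put
$$y'=y+\kappa w,\qquad N=y'-\mu,\qquad\varsigma_0^2=\sigma^2+\kappa^2,\qquad\zeta=\frac{\sigma w-\kappa z}{\varsigma_0},\qquad H=\frac{\sigma\varsigma_0}\kappa.$$
Then $\zeta$ is standard normal and independent of $y'$. Both of our rules will minimize $|e|^2+2H\langle\zeta,e\rangle$ over the errors $e$ of the candidates. If every such error satisfies $|\langle\zeta,e\rangle|\le\Lambda|e|$, then the selected error $\hat e$ satisfies $(|\hat e|-H\Lambda)^2\le(|e|+H\Lambda)^2$. Therefore
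$$|\hat e|\le|e|+2H\Lambda\quad\text{for every candidate.}\tag{10}$$

*Known variance.* Take $\kappa=\epsilon\sigma$. Among $y'$ and the vectors $T_{\varsigma_0,P,\gamma}(y')$, let $\hat f$ be the one closest to $y-\sigma w/\epsilon=\mu-H\zeta$. The candidates are independent of $\zeta$, so (10) holds with $E\Lambda^2\le C_\epsilon\log2n$.

If the good $P$ is at most $\epsilon^{-6}$, then Proposition 3.1 and (9) bound the risk of its candidate by $(1+C\epsilon)\sigma^2Q/S^2$. Otherwise $Q/\sigma^2\ge1/\epsilon$, and $y'$ satisfies the same bound. Now use $Q/S^2\le\psi(b_f,t_f)+1/n$ and
$$|\hat e|^2\le(1+\epsilon)|e|^2+4(1+1/\epsilon)H^2\Lambda^2.$$
This proves the first inequality of Theorem 1.1.

*Unknown variance.* For $n$ below a threshold depending only on $\epsilon$, take $\tilde f=y$, whose risk is covered by the remainder. For larger $n$, proceed in three steps.

1. With $\lambda_0^2=2\log(1+p/(\epsilon^3n))$, compute the square-root Lasso value $\hat s=\min_g\{\|y-g\|_n+\lambda_0R(g)/n\}$. Let $s$ be the power of 2 in $[\hat s,2\hat s)$, and put $\kappa=\epsilon s$.
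2. Let $\varsigma$ range over the numbers $\kappa(1+j/n)\le5s$, $j=0,1,\dots$. Rescale each residual $y'-T_{\varsigma,P,\gamma}(y')$ to a vector $u$ with $\langle w,u\rangle=n\kappa$, discarding residuals orthogonal to $w$. Let $\hat u$ be the shortest such vector, or zero if there is none.
3. Let $\tilde f$ be the projection of $y'-\hat u$ on the ball $\{g:\|g-y\|_n\le8s\}$.

Step 2 is a randomized relative of the nil-trace form of generalized cross-validation [11] and of divergence-free estimation [12].

We first control $s$. Taking $g=f$ and using (8) gives $\hat s\le S(\|z\|_n+2)$. So in all cases
$$\|\tilde f-\mu\|_n\le CS(1+\|z\|_n).\tag{11}$$
Next apply (6) with $c=\mu$, $\delta=1/\sigma$ and $k=\epsilon^3n$, together with Markov's inequality. Outside an event of probability $C/n^2$, we have $0.9\le\|z\|_n^2\le4$ and, for all $g$,
$$\frac{\|y-g\|_n^2}{2\sigma^2}+\frac{\lambda_0R(g)}{n\sigma}\ge\frac{\|z\|_n^2}2-2\epsilon^3-\frac18>\frac14.$$
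In that case $\sigma/4\le s\le8S$, and the ball of step 3 contains $\mu$. The projection then does not increase the error, and it leaves an error of at most $16s$.

If $16s\le\sqrt Q$, the squared error is at most $Q$. Otherwise $s\ge S/17$. It therefore suffices to analyze step 2 for each fixed power of 2 in $[\max\{\sigma/4,S/17\},8S]$. There are at most eight of these, so a union bound accounts for the dependence of $s$ on the data.

Fix such an $s$, and put $\nu=\sqrt{\log(2n)/n}$. Below, $O_\epsilon$ denotes a bound that holds outside an event of probability $C/n^2$. Since $w=(\kappa/\varsigma_0^2)N+(\sigma/\varsigma_0)\zeta$, the constraint $\langle w,u\rangle=n\kappa$ reads
$$\langle N,u\rangle=n\varsigma_0^2-H\langle\zeta,u\rangle.$$
The candidate $y'-u$ has error $e=N-u$. Hence
$$|u|^2=|e|^2+2H\langle\zeta,e\rangle+\text{a term common to all candidates}.$$
Each $e$ lies in the span of $N$ and one residual, and this span is independent of $\zeta$. There are at most $C_\epsilon n^2$ candidates. The $\chi^2_2$ tail bound therefore gives (10) with $H\Lambda/\sqrt n=O_\epsilon(S\nu)$.

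It remains to bound the error of one candidate. Take the largest grid value $\varsigma\le\varsigma_0$. Then $\varsigma\ge\epsilon S/17$ and $\varsigma_0\le(1+1/n)\varsigma$. The good $P$ for this $\varsigma$ is at most $1500/\epsilon^2\le\epsilon^{-6}$, so it belongs to the grid. The corresponding map $T$ is $C_\epsilon$-Lipschitz. Proposition 3.1 and Gaussian concentration give
$$\|T(y')-\mu\|_n\le\varsigma_0\sqrt{\frac{P'}{1+P'}}+O_\epsilon(S\nu),\qquad\|N\|_n=\varsigma_0+O_\epsilon(S\nu).$$
The Lipschitz property also absorbs the difference between $\varsigma$ and $\varsigma_0$ in the first bound.

The residual equals $N-(T(y')-\mu)$. For large $n$, its angle $\phi$ with $N$ is thus acute, and $\sin\phi\le\sqrt{P'/(1+P')}+O_\epsilon(\nu)$. Since $P'\le C_\epsilon$, we get $\tan\phi\le\sqrt{P'}+O_\epsilon(\nu)$.

Let $u^\circ$ be the multiple of this residual with $\langle N,u^\circ\rangle=|N|^2$. Then
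$$\|N-u^\circ\|_n=\|N\|_n\tan\phi\le\varsigma\sqrt{P'}+O_\epsilon(S\nu).$$
The vector $u^\circ$ is independent of $\zeta$, and $\|u^\circ\|_n=O_\epsilon(S)$. So $\langle w,u^\circ\rangle=n\kappa(1+O_\epsilon(\nu))$, and the vector produced by step 2 is $(1+O_\epsilon(\nu))u^\circ$. By (9) and (10),
$$\|\hat e\|_n^2\le(1+C\epsilon)Q+O_\epsilon(S^2\nu^2).$$

By (11) and the Cauchy–Schwarz inequality, the exceptional events contribute at most $CS^2/n$ to the risk. Finally, $S^2=\sigma^2+Q$, and $C_\epsilon\nu^2\le\epsilon$ above the threshold for $n$. This completes the proof of Theorem 1.1. Averaging over $w$ makes both estimators nonrandomized without increasing their risks.

COMMENT ON COMPUTATION: Apart from finite comparisons and a projection on a ball, the only optimizations are Lasso problems and one square-root Lasso problem. An implementation must also discretize the differential equation and the Gaussian averages. We do not analyze that discretization.

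## V. Least favorable dictionaries

We prove Theorem 1.2, taking $\sigma=1$. The quantity $t_f$ increases with $V_f$, and under (A) it equals $(1+o(1))t$ when $V_f=V$. Also $n\psi(b,t)\ge m/2\gg\log n$. So the upper bound in (i) follows from Theorem 1.1 and (2).

For the lower bounds, fix $0<\epsilon<1/2$. Put $\gamma=b/\sqrt\Psi$ and $Q=\min\{\Psi,1/\epsilon\}$. The equation for $\Psi$ gives
$$b\ge\gamma\sqrt Q,\qquad t\ge\frac{(1-\gamma)Q}{\sqrt{1+Q}},\qquad\frac Q{1+Q}\ge(1-\epsilon)\psi.\tag{12}$$
We construct a random dictionary $X$, a mean $\mu\sim\mathcal N(0,PI)$ and an observation $y$. Here $y-\mu$ is standard normal and independent of $(X,\mu)$, while $P\le(1-\epsilon)^3Q$ and $P/Q\to(1-\epsilon)^3$. The construction will have three properties.

(a) The probability that $\mu\in\mathcal F(b,V)$ tends to one.

(b) $E\|\mu-E[\mu\mid X,y]\|_n^2\ge(1-o(1))P/(1+P)$.

(c) If $\log n=o(\log p)$, the law of $(X,y)$ is within $o(1)$ in total variation of the product of its marginals.

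If $\gamma>1-\epsilon$, take any fixed dictionary and $P=(1-\epsilon)^3Q$. Then (a) holds with $f=0$, and (b) and (c) are immediate.

Suppose now that $\gamma\le1-\epsilon$, so that $\min\{t,1\}\le Q\le C_\epsilon\min\{t,1\}$. We use a Gaussian test channel, in the spirit of soft covering [19]. Set
$$\beta=\frac{(1-\epsilon)\alpha}{\sqrt n},\qquad L=\Big\lfloor\frac{(1-\epsilon)^3Q}{\beta^2}\Big\rfloor,\qquad M=\Big\lfloor\frac pm\Big\rfloor,\qquad P=L\beta^2,\qquad\tau^2=1+P.$$
By (A), $L\to\infty$, $L\le m$ eventually, and $2\log M\sim\alpha^2$.

Let $U$ and $g_{lj}$, for $l\le L$ and $j\le M$, be standard normal vectors. Let each $J_l$ be uniform on $\{1,\dots,M\}$. Take all of these independent, and define
$$X_{lj}=g_{lj}+\beta U1_{\{j=J_l\}},\qquad\mu=\frac\beta\tau\sum_{l=1}^LX_{lJ_l},\qquad y=\tau U.$$
The dictionary consists of the normalized $X_{lj}$, with repetitions to bring its size to $p$.

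Given the indices $J_l$, all these vectors are jointly Gaussian. The coordinatewise covariance of $y-\mu$ with $X_{lJ_l}$ is $\tau\beta-(\beta/\tau)(1+L\beta^2)=0$, and its covariance with every other column is also zero. The coordinates of $\mu$ have variance $P$, so those of $y-\mu$ have variance 1. Thus $(X,\mu,y)$ has the required form.

For (a), note that $P/\tau\le(1-\epsilon)^{3/2}Q/\sqrt{1+Q}$. Since $\beta\to0$,
$$R(\mu)\le\frac\beta\tau\sum_l|X_{lJ_l}|=(1+o_P(1))\frac{nP}{(1-\epsilon)\alpha\tau}\le\big(\sqrt{1-\epsilon}+o_P(1)\big)\frac{nQ}{\alpha\sqrt{1+Q}}.$$
By (12), the vector $f=(1-\gamma)\mu$ has $V_f\le V$ and $\|f-\mu\|_n\le b$ with probability tending to one.

For (b), condition on $U$. The groups of columns indexed by $l$ are then independent. Within one group, put $u=\beta|U|$ and $\zeta_j=\langle U,X_{lj}\rangle/|U|$. Given $J_l$, these are independent normal variables of variance one, with mean $u$ at $j=J_l$ and mean zero elsewhere. The posterior probabilities $\pi_j$ of $J_l$ are proportional to $e^{u\zeta_j}$. In probability,
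$$u/\alpha\to1-\epsilon,\qquad\zeta_{J_l}/\alpha\to1-\epsilon,\qquad\max_{j\ne J_l}\zeta_j/\alpha\to1.$$
Hence $E\sum_j\pi_j^2=E\pi_{J_l}\to0$.

The components of the columns orthogonal to $U$ are standard normal and independent of the $\pi_j$. The expected trace of the posterior covariance of $X_{lJ_l}$ is therefore at least $(n-1)(1-E\sum_j\pi_j^2)$. The groups remain independent given $(X,U)$. Summing over $l$ and multiplying by $\beta^2/(n\tau^2)$ proves (b).

For (c), again condition on $U$. Relative to independent standard normal columns, one group has density $M^{-1}\sum_je^{u\zeta_j-u^2/2}$. With probability tending to one, $u\le(1-\epsilon/2)\alpha$. Split each summand according to whether $\zeta_j>u+\epsilon\alpha/4$. Under the reference law, the part above this threshold has mean at most $e^{-\epsilon^2\alpha^2/32}$. The part below it has mean at most one and is bounded by $e^{(1-\epsilon/4)^2\alpha^2/2}$. So the $L_1$ distance of the density from 1 is at most
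$$2e^{-\epsilon^2\alpha^2/32}+\big(e^{(1-\epsilon/4)^2\alpha^2/2}/M\big)^{1/2}.$$
This is $o(1/n)$, because $\alpha^2\gg\log n$. Summing over the $L\le n$ groups shows that $(X,U)$ is within $o(1)$ of a product law. Property (c) follows.

Now let $\mathcal E$ be the event that $\mu\in\mathcal F(b,V)$ and $(1-\epsilon)P\le\|\mu\|_n^2\le2P$. Its probability tends to one. For each $X$, the minimax risk is at least
$$\inf_TE\big[1_{\mathcal E}\|T(y)-\mu\|_n^2\mid X\big].$$
The infimum is attained by $E[\mu\mid X,y,\mathcal E]$, whose squared norm $\|\cdot\|_n^2$ is at most $2P$. For that estimator, removing $1_{\mathcal E}$ changes the average over $X$ by $o(P)$. By (b) and (12), some dictionary therefore has minimax risk at least $((1-\epsilon)^4-o(1))\psi$. Since $\epsilon$ is arbitrary, (i) follows.

For (ii), take $\epsilon$ small enough that $Q=\Psi$. By (c), we can choose $X$ so that $\Pr(\mathcal E\mid X)\to1$ and the law of $y$ given $X$ is within $o(1)$ of $\mathcal N(0,(1+P)I)$. Couple $y$ with a vector $y_0$ having this normal law, so that $y=y_0$ with probability tending to one. On $\mathcal E\cap\{y=y_0\}$, every estimator $T$ satisfies
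$$\sqrt{(1-\epsilon)P}\le\|T(y_0)\|_n+\|T(y)-\mu\|_n.$$
Minkowski's inequality gives $\sqrt{r_0}+\sqrt{r_1}\ge((1-\epsilon)^2-o(1))\sqrt\Psi$. Letting $\epsilon\to0$ slowly proves (ii).

## VI. Worst-case risk of $\ell_1$ penalized least squares

We prove Theorem 1.3, again with $\sigma=1$. For the upper bound, use (7) with $f=\mu$, $k=m$ and $\vartheta=\alpha^{-1/2}$. This gives risk at most $(1+o(1))t$. The choice $\lambda=0$ gives risk at most 1.

For the lower bound, we build a dictionary on which every Lasso fit is nearly a multiple of $y$. Fix $0<\rho<\min\{t_0,1\}$ and put $P=\rho/(1-\rho)$. Let $\mu=\sqrt{nP}\,v_0$ for a unit vector $v_0$. Note that $\alpha^2\sim2\log p$.

Draw $M=\lfloor p/2\rfloor-1$ independent uniform unit vectors $v_j$ orthogonal to $v_0$. For fixed $0<c<1$, a cap $\{v:\langle v,u\rangle\ge c\alpha/\sqrt n\}$ of their sphere has probability $p^{-c^2+o(1)}$. This eventually exceeds $n^2/M$. The sphere has a $1/n$-net of at most $(3n)^n$ points, and $(3n)^ne^{-n^2}\to0$. So the $v_j$ can be chosen to meet the cap around every net point. Letting $c\to1$ slowly, we obtain vectors whose convex hull contains the centered ball in $v_0^\perp$ of a radius $r\sim\alpha/\sqrt n$.

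Take as dictionary the normalizations of
$$v_j\pm\sqrt P\,r\,v_0\quad(1\le j\le M),\qquad v_1\pm\frac{1+P}{\sqrt P}\,r\,v_0,$$
repeating one term if $p$ is odd. All these vectors have length $1+o(1)$. Taking the difference of the last two gives $R(\mu)\le(1+o(1))\rho n/\alpha$. Hence $V_\mu\le V$ for large $n$.

The convex hull of the first $2M$ vectors contains the cylinder with axis $v_0$, radius $r$ and half-length $\sqrt P\,r$. The components of $y$ along and orthogonal to $v_0$ have lengths $(1+o_P(1))\sqrt{nP}$ and $(1+o_P(1))\sqrt n$. Therefore $R(y)\le(1+o_P(1))n/\alpha$.

Let $R^*(u)=\max_j|\langle h_j,u\rangle|/\sqrt n$. Since $\max_j|\langle v_j,z\rangle|\le(1+o_P(1))\alpha$ and $\langle v_1,z\rangle=O_P(1)$, we have $R^*(y)\le(1+P+o_P(1))\alpha$. Consequently
$$R(y)R^*(y)\le|y|^2+o_P(n).\tag{13}$$

By convex duality, the Lasso residual $u=y-\mathcal L_\lambda(y)$ is the projection of $y$ on $\{R^*\le\lambda\}$. This set contains $\kappa y$, where $\kappa=\min\{1,\lambda/R^*(y)\}$. If $\kappa=1$, then $u=y$. Otherwise $\langle y,u\rangle\le\lambda R(y)=\kappa R(y)R^*(y)$, and the projection inequality gives
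$$|u-\kappa y|^2\le\langle y-\kappa y,u-\kappa y\rangle\le\kappa(1-\kappa)\big\{R(y)R^*(y)-|y|^2\big\}.$$
By (13), $|u-\kappa y|^2=o_P(n)$ uniformly in $\lambda$. Thus, again uniformly in $\lambda$,
$$\|\mathcal L_\lambda(y)-\mu\|_n^2=(1-\kappa)^2+\kappa^2P+o_P(1)\ge\rho-o_P(1).$$
Taking expectations and letting $\rho$ increase to $\min\{t_0,1\}$ completes the proof.
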